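\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{A Robust Predictive Safety Filter with Horizon-Independent Margins for Generic Smooth Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust predictive safety filter of Shaw Cortez et al.\ uses margins of order $dL^N$, where $d$ bounds the disturbance, $L>1$ is a Lipschitz constant, and $N$ is the horizon. We give a filter that also predicts one nominal trajectory and is recursively feasible and safe with only a 1-step barrier. Under the original assumptions, it admits every input that the original filter admits. Suppose further that the state constraints are uniformly bounded and the input set is a convex body. Then, for an open and dense set of uniformly $C^3$ time-varying systems and all $d\le d_0$, the filter admits every input after which some causal controller safely reaches the terminal set against disturbances of size $K\sqrt d$. Neither $d_0$ nor $K$ depends on $N$, and no contraction metric need exist. For analytic systems accessible in a fixed number of steps, the same holds with some power $d^{1/\nu}$. Examples show that no filter based on one convex tube can improve the square root in general. For periodic systems, a long enough horizon replaces the barrier.
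\end{abstract}

\section{Introduction}

Predictive safety filters add constraint satisfaction to controllers that lack it, such as learned policies \cite{Wabersich2021}. A proposed input is applied if it begins a backup plan that ends in a known safe set. Shaw Cortez, Drgo\v{n}a, Vrabie, and Halappanavar \cite{ShawCortez2023} developed such a filter for perturbed, nonlinear, time-varying systems with time-varying constraints. Their main result, \cite[Theorem 1]{ShawCortez2023}, establishes recursive feasibility and safety using Lipschitz margins of the type introduced in \cite{Limon2002}.

These margins grow with the horizon. For a disturbance bound $d$ and a Lipschitz constant $L>1$, both the state constraints and the terminal barrier condition are tightened by amounts of order $dL^N$. With bounded constraints, the theorem therefore applies only if $d=O(L^{-N})$. This trade-off is visible in the experiments of \cite{ShawCortez2023}, where a larger disturbance reduces the horizon from $20$ to $6$.

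Several methods avoid the growth. In \cite{Wabersich2021,Kohler2021}, bounded margins follow from incremental stabilizability, which asks that all nominal trajectories in the operating region can be tracked exponentially. In \cite{Sun2026}, a filter with contraction-based margins is refined for a pendulum model. In \cite{Didier2025}, robust convergence to a target set is added to the safety guarantee. Contraction is a real restriction, however: it fails for a unicycle at rest, and on an open set of smooth systems (Remark \ref{rem:nometric}). The methods of \cite{Messerer2021,Leeman2023} need no global metric, because they optimize a feedback together with the plan. To our knowledge, they come with no guarantee, uniform in the horizon, that a certifiable plan exists whenever robust control is possible. Completeness guarantees are available for set iterations on linear systems \cite{Rungger2017,Liu2022} and for methods that subdivide the state space \cite{Li2016}.

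In this work, we prove such a guarantee for a filter that predicts a single trajectory. A filter does not need to track every trajectory, since it chooses its own backup plan. We show that the inputs of any robustly safe controller can be perturbed slightly, and causally, so that the resulting nominal trajectory can be tracked. The contributions are: (1) a recursively feasible, safe filter that extends \cite[Theorem 1]{ShawCortez2023} and, for systems of \emph{order} $\nu$ (Definition \ref{def:order}) and small $d$, admits every input that safely leads to the terminal set under disturbances of size $Kd^{1/\nu}$, uniformly in $N$; (2) proofs, for bounded constraints and a convex input set with interior, that generic smooth time-varying systems have order $2$ and that analytic systems accessible in a fixed number of steps have finite order; (3) a version without a barrier for periodic systems; and (4) for every integer $\nu\ge1$, a system of order $\nu$ on which no convex tube does better than the exponent $1/\nu$.

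Several ingredients are borrowed. Perturbing a trajectory to make its linearization controllable is the idea behind Coron's return method \cite{Coron1992} and the nonsingular controls of \cite{Sontag1998}. Qualitative links between accessibility and robust reachability are developed in \cite{Colonius2000}. Our genericity proof is a jet transversality argument, as used for singular trajectories in continuous time in \cite{Chitour2008}. We also use a variable horizon \cite{Richards2006} and optimized periodic terminal trajectories \cite{Limon2016}. What is new is the quantitative comparison with all causal controllers, its validity for generic systems, and its sharp exponent.

Section \ref{sec:background} states the problem. Section \ref{sec:filter} presents the filter and the main results. Section \ref{sec:extensions} treats periodic systems and implementation. Section \ref{sec:examples} gives three examples, the last of which proves the lower bound.

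\section{Background}\label{sec:background}

\subsection{Notation and Preliminaries}

We write $\N=\{0,1,\dots\}$ and $p\N=\{0,p,2p,\dots\}$. Vector norms are Euclidean, matrix norms are induced, and $\B$ is the closed unit ball of the relevant dimension. Sums of sets are Minkowski sums. For a matrix $J$ with $n$ rows, let $\sigma(J)=\min_{\|\lambda\|=1}\|J^\top\lambda\|$. This function is $1$-Lipschitz. Let $\mu(J)$ be the vector of $n\times n$ minors of $J$, with $\mu(J)=0$ if there are none. By the Cauchy--Binet formula,
\begin{equation}\label{eq:minors}
\|\mu(J)\|=\sqrt{\det(JJ^\top)}\le\sigma(J)\|J\|^{n-1}.
\end{equation}

For analytic systems we use the following fact about globally subanalytic sets \cite{vdDries1996}. Suppose $V:(0,1]\to(0,\infty)$ has a graph defined by a first-order formula in polynomials and in real analytic functions restricted to compact boxes. Then there are $c,q>0$ with $V(\varepsilon)\ge c\varepsilon^q$ for all small $\varepsilon$.

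\subsection{Problem Formulation}

As in \cite{ShawCortez2023}, we study
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k,u_k,k)+w_k,\qquad \|w_k\|\le d,
\end{equation}
where $f:\R^n\times\R^m\times\N\to\R^n$ is known and $d>0$. The input lies in a compact set $\U$. The unknown disturbance may depend on the state, the input, and time. The state must remain in sets $\X(k)$, which need not be convex. Both $f$ and $\X$ may jump in time. A \emph{causal controller} chooses each input in $\U$ as an arbitrary function of the states observed so far.

\begin{problem}
Design a filter that predicts one nominal trajectory over at most $N$ steps and keeps $x_k\in\X(k)$ for all time. The disturbance it tolerates, and its conservatism relative to arbitrary causal controllers, should not deteriorate as $N$ grows.
\end{problem}

\section{Horizon-Independent Robust Predictive Safety Filter}\label{sec:filter}

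\subsection{Robust Tubes}

We first describe the backup plans used by the filter.

\begin{assumption}\label{asm:lip}
For all $u\in\U$ and $k\in\N$, the map $f(\cdot,u,k)$ is $L$-Lipschitz on $\X(k)$.
\end{assumption}

\begin{assumption}\label{asm:smooth}
Each $f(\cdot,\cdot,k)$ is $C^1$. For all $k\in\N$ and $x\in\X(k)$, the map $f(x,\cdot,k)$ is $L_u$-Lipschitz on $\U$.
\end{assumption}

Put $S_j=\sum_{i=0}^{j-1}L^i$. Fix an integer $p\ge1$ that does not depend on $N$. A \emph{block} $(x,v,t)$ consists of a state $x$, inputs $v=(v_0,\dots,v_{p-1})$, and a starting time $t\in p\N$. Its nominal states are $\Phi_0=x$ and $\Phi_{i+1}=f(\Phi_i,v_i,t+i)$. Define
\[
A_i=\frac{\partial\Phi_i}{\partial x},\qquad J_i=\frac{\partial\Phi_i}{\partial(v_0,\dots,v_{i-1})}.
\]
Thus $J_0$ is empty and, with derivatives taken at $(\Phi_i,v_i,t+i)$,
\begin{equation}\label{eq:J}
J_{i+1}=[\,\partial_xf\,J_i,\ \ \partial_uf\,].
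\end{equation}

\begin{definition}
Let $r,g\ge0$ and $\kappa>0$. The block $(x,v,t)$ is \emph{$(r,\kappa,g)$-regular} if $v+gr\B\subset\U^p$ and
\begin{equation}\label{eq:lmi}
A_pA_p^\top\preceq\kappa^2I+g^2J_pJ_p^\top
\end{equation}
at every point of $(x+r\B)\times(v+gr\B)$.
\end{definition}

Regularity is preserved when $r$ decreases. The next lemma shows that $g$ acts as a feedback gain and $\kappa$ as a contraction factor.

\begin{lem}\label{lem:lift}
Under Assumption \ref{asm:smooth}, let $(x,v,t)$ be $(r,\kappa,g)$-regular and let $\|x'-x\|\le e\le r$. Then some $v'\in\U^p$ satisfies $\|v'-v\|\le ge$ and $\|\Phi_p(x',v',t)-\Phi_p(x,v,t)\|\le\kappa e$.
\end{lem}
\begin{proof}
Put $\xi=x'-x$. On $(x+r\B)\times(v+gr\B)$, define the continuous functions $Q=\kappa^2I+g^2J_pJ_p^\top$ and $\lambda=Q^{-1}A_p\xi$. By \eqref{eq:lmi}, $\lambda^\top Q\lambda=\lambda^\top A_p\xi\le e\sqrt{\lambda^\top Q\lambda}$. Hence
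\begin{equation}\label{eq:lambda}
\kappa^2\|\lambda\|^2+g^2\|J_p^\top\lambda\|^2\le e^2.
\end{equation}
Consider $\dot y(\tau)=-g^2J_p^\top\lambda$ with $y(0)=v$. The right-hand side is evaluated at $x+\tau\xi$ and at the projection of $y(\tau)$ onto $v+gr\B$. It is continuous, and its norm is at most $ge$ by \eqref{eq:lambda}. Peano's theorem gives a solution on $[0,1]$. This solution stays in $v+ge\B$, so the projection has no effect. Along it,
\[
\frac{\mathrm d}{\mathrm d\tau}\Phi_p(x+\tau\xi,y(\tau),t)=A_p\xi-g^2J_pJ_p^\top\lambda=\kappa^2\lambda,
\]
which has norm at most $\kappa e$. Take $v'=y(1)$.
\end{proof}

\begin{definition}\label{def:tube}
A \emph{tube} on $[k,T]$, $T>k$, consists of inputs $\hat u_j\in\U$, states with $\hat x_{j+1}=f(\hat x_j,\hat u_j,j)$, a radius $r_k\ge0$, and a set of \emph{active} times $t\in p\N$ with $k\le t\le T-p$. Each active $t$ carries numbers $\kappa_t>0$ and $g_t\ge0$. The later radii are
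\begin{equation}\label{eq:radii}
r_{j+1}=\begin{cases}
Lr_j+L_ug_tr_t+d,& t\le j<t+p-1,\\
\kappa_tr_t+S_pd,& j=t+p-1,
\end{cases}
\end{equation}
if $t\le j<t+p$ for an active $t$, and $r_{j+1}=Lr_j+d$ otherwise. We require that:
\begin{enumerate}
\item $\hat x_j+r_j\B\subset\X(j)$ for $k\le j\le T$;
\item for each active $t$, the block $(\hat x_t,(\hat u_t,\dots,\hat u_{t+p-1}),t)$ is $(r_t,\kappa_t,g_t)$-regular.
\end{enumerate}
Active times are allowed only if Assumption \ref{asm:smooth} holds.
\end{definition}

\begin{remark}
With $r_k=0$ and no active time, $r_{k+l}=S_ld$. These are the margins of \cite{ShawCortez2023}. An active block reserves part of the input range to reduce the accumulated error.
\end{remark}

The following proposition moves the center of a tube to a measured state.

\begin{proposition}\label{prop:recenter}
Under Assumption \ref{asm:lip}, consider a tube on $[k,T]$ and a point $x\in\hat x_k+r_k\B$. There is a tube on $[k,T]$ with $\hat x'_k=x$, $r'_k=0$, and $\hat x'_j+r'_j\B\subset\hat x_j+r_j\B$ for all $j$.
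\end{proposition}
\begin{proof}
Keep the active times and the numbers $\kappa_t,g_t$. Let $r'_j$ solve the radius recursion from $r'_k=0$. Let $e_j$ solve it from $e_k=r_k$, with $d$ replaced by $0$. Both sequences are nonnegative, and $r_j=r'_j+e_j$ by linearity.

We construct a nominal trajectory from $\hat x'_k=x$ with $\|\hat x'_j-\hat x_j\|\le e_j$. Whenever this bound holds, both states lie in $\X(j)$, so the Lipschitz bounds apply at time $j$. Outside active blocks, use $\hat u'_j=\hat u_j$. The next error is then at most $Le_j=e_{j+1}$. On an active block, use the inputs from Lemma \ref{lem:lift} with $e=e_t$. They differ from the old ones by at most $g_te_t$. Inside the block, the next error is thus at most $Le_j+L_ug_te_t=e_{j+1}$. At its end, the error is at most $\kappa_te_t=e_{t+p}$.

Since $e_j+r'_j=r_j$, each new state ball lies in the old one. Since $g_te_t+g_tr'_t=g_tr_t$, the same holds for the input balls of active blocks. Both requirements of Definition \ref{def:tube} are therefore inherited.
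\end{proof}

\subsection{Predictive Control}

Given terminal sets $\C(k)$, a horizon $N\ge1$, and a nominal control law $u_{nom}$, the \textbf{safety filter problem} is
\begin{subequations}\label{eq:filter}
\begin{align}
\min\quad&\|u_{nom}(x_k,k)-\hat u_k\|\\
\text{over}\quad&\text{tubes on }[k,T],\quad k<T\le k+N,\\
\text{s.t.}\quad&\hat x_k=x_k,\quad r_k=0,\\
&\hat x_T+r_T\B\subset\C(T).\label{eq:terminal}
\end{align}
\end{subequations}
An input is \emph{admitted} at $(x_k,k)$ if it is the first input of a feasible tube. The filter applies an admitted input. The results below hold for any such choice, so an exact minimizer is not needed.

\subsection{Analysis}

The terminal sets need only satisfy a 1-step barrier condition.

\begin{assumption}\label{asm:barrier}
For all $k$, $\C(k)\subset\X(k)$, and each $x\in\C(k)$ has an input $u\in\U$ with $f(x,u,k)+d\B\subset\C(k+1)$.
\end{assumption}

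We measure conservatism against all causal controllers. Call $u$ \emph{$R$-safe} at $(x,k)$, $x\in\X(k)$, if some causal controller with first input $u$ achieves $x_j\in\X(j)$ for $k<j\le k+N$ and $x_{k+N}\in\C(k+N)$, for all disturbances with $\|w_j\|\le R$. Such a controller may react discontinuously when its inputs are perturbed. For this reason, the perturbations in the next definition are chosen one at a time.

\begin{definition}\label{def:order}
A system satisfying Assumption \ref{asm:smooth} has \emph{order} $\nu\ge1$ if there are $c,\alpha_0\in(0,1]$ with the following property. For each $\alpha\in(0,\alpha_0]$, $t\in p\N$, and $x\in\X(t)$, some rule turns any inputs $u_0,\dots,u_{p-1}\in\U$ into $v_0,\dots,v_{p-1}\in\U$ so that:
\begin{enumerate}
\item $v_i$ depends only on $u_0,\dots,u_i$, and $\|v_i-u_i\|\le\alpha$;
\item if $\Phi_i(x,v,t)\in\X(t+i)$ for all $i<p$, then $(x,v,t)$ is $(c\alpha^\nu,\frac12,g)$-regular for some $g$ with $gc\alpha^\nu\le\alpha$.
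\end{enumerate}
\end{definition}

For such a system, define
\begin{equation}\label{eq:constants}
\begin{gathered}
\Gamma=\max\{1,L^p\}+S_pL_u+1,\\
d_0=\frac{c\alpha_0^\nu}{4S_p},\qquad K=2\Gamma\Big(\frac{4S_p}{c}\Big)^{1/\nu}.
\end{gathered}
\end{equation}
None of these constants depends on $N$ or $\C$. We can now state the main result.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{asm:lip} and \ref{asm:barrier} hold. If \eqref{eq:filter} is feasible at $(x_{k_0},k_0)$ and admitted inputs are applied to \eqref{eq:system}, then:
\begin{enumerate}
\item Problem \eqref{eq:filter} is feasible for all $k\ge k_0$.
\item $x_k\in\X(k)$ for all $k\ge k_0$.
\end{enumerate}
If also Assumption \ref{asm:smooth} holds, the system has order $\nu$, and $d\le d_0$, then for every $N$ and $R=Kd^{1/\nu}$:
\begin{enumerate}
\setcounter{enumi}{2}
\item At every $(x,k)$, every $R$-safe input is admitted, by a tube whose radii are at most $R/2$.
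\end{enumerate}
\end{thm}
\begin{proof}
Take a feasible tube at time $k$ and apply $\hat u_k$. If $k$ is active, we may make it inactive, since $r_k=0$ implies that no radius changes. Then $r_{k+1}=d$, so $x_{k+1}\in\hat x_{k+1}+r_{k+1}\B\subset\X(k+1)$. If $T>k+1$, the restriction to $[k+1,T]$ is a tube. Proposition \ref{prop:recenter} turns it into a feasible tube at $(x_{k+1},k+1)$. If $T=k+1$, then $x_{k+1}\in\C(k+1)$, and Assumption \ref{asm:barrier} gives a feasible tube of length one. Induction proves 1) and 2).

For 3), put $\varrho=4S_pd$ and $\alpha=(\varrho/c)^{1/\nu}$. Then $\alpha\le\alpha_0$, $\varrho=c\alpha^\nu\le\alpha$, and $R=2\Gamma\alpha$. Let $\pi$ be a controller showing that $u$ is $R$-safe at $(x,k)$. Take $T=k+N$, and make every $t\in p\N$ with $k<t\le T-p$ active.

We build a nominal trajectory from $\hat x_k=x$. At time $j$, let $u_j$ be the input that $\pi$ assigns to the history $\hat x_k,\dots,\hat x_j$. Inside an active block, let $\hat u_j$ be the perturbation of $u_j$ given by Definition \ref{def:order}. This is well defined because the rule is causal. Elsewhere let $\hat u_j=u_j$. In particular, $\hat u_k=u$.

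Suppose $\hat x_k,\dots,\hat x_j$ is a closed-loop history of $\pi$ under disturbances of size at most $R$. This holds for $j=k$. Then $\hat x_j\in\X(j)$, and so
\[
\|\hat x_{j+1}-f(\hat x_j,u_j,j)\|\le L_u\alpha\le R/2.
\]
Hence $\hat x_k,\dots,\hat x_{j+1}$ is again such a history. Moreover, $\pi$ is safe for every disturbance of size $R$ at time $j$, so
\begin{equation}\label{eq:slack}
\hat x_{j+1}+\tfrac R2\B\subset f(\hat x_j,u_j,j)+R\B\subset\X(j+1).
\end{equation}
For the same reason, $\hat x_T+\frac R2\B\subset\C(T)$. By Definition \ref{def:order}, each active block is $(\varrho,\frac12,g_t)$-regular with $g_t\varrho\le\alpha$.

It remains to bound the radii for $r_k=0$ and $\kappa_t=\frac12$. Up to the first multiple of $p$ after $k$, they are at most $S_pd=\varrho/4$. If $t$ is active and $r_t\le\varrho$, then
\begin{equation}\label{eq:boundary}
r_{t+p}\le\varrho/2+S_pd=3\varrho/4.
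\end{equation}
Thus $r_t\le\varrho$ at every multiple of $p$, and each active block is $(r_t,\frac12,g_t)$-regular. For $0\le i<p$, including in a final incomplete block,
\begin{equation}\label{eq:inside}
r_{t+i}\le\max\{1,L^p\}\varrho+S_p(L_u\alpha+d)\le\Gamma\alpha=R/2.
\end{equation}
Together with \eqref{eq:slack} and the terminal inclusion, this shows that the tube is feasible.
\end{proof}

The next corollary recovers the guarantees of \cite[Theorem 1]{ShawCortez2023} without any added assumption.

\begin{cor}
Under the assumptions of \cite[Theorem 1]{ShawCortez2023}, there are sets $\C(k)$ satisfying Assumption \ref{asm:barrier} for which \eqref{eq:filter} admits every input that is feasible for the filter of \cite{ShawCortez2023}.
\end{cor}
\begin{proof}
In \cite{ShawCortez2023}, Assumption \ref{asm:lip} holds, $\X(k)=\{b(\cdot,k)\ge0\}$, and the terminal set is $\X_f(k)=\{h(\cdot,k)\ge L_hdL^{N-1}\}$. The functions $b$ and $h$ have Lipschitz constants $L_b$ and $L_h$ on $\X(k)+S_Nd\B$. It is assumed that $b(\cdot,k)\ge L_bS_Nd$ on $\X_f(k)$ for $k\ge N$. It is also assumed that each $z$ with $h(z,k)\ge0$ has an input with $f(z,u,k)\in\X_f(k+1)$.

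Set $\C(k)=\X_f(k)+S_Nd\B$ for $k\ge N$, and $\C(k)=\emptyset$ otherwise. Then $\C(k)\subset\X(k)$. Let $x\in\C(k)$. Since $S_N=S_{N-1}+L^{N-1}$, some $z\in\X_f(k)+dL^{N-1}\B$ satisfies $\|x-z\|\le S_{N-1}d$. We have $h(z,k)\ge0$, so $f(z,u,k)\in\X_f(k+1)$ for some $u$. As $LS_{N-1}+1=S_N$, it follows that $f(x,u,k)+d\B\subset\C(k+1)$.

Finally, a feasible plan of \cite{ShawCortez2023} satisfies $b(\hat x_{k+l},k+l)\ge L_bS_ld$ for $l<N$ and $\hat x_{k+N}\in\X_f(k+N)$. It is therefore a feasible tube with no active time.
\end{proof}

We now determine which systems have finite order.

\begin{assumption}\label{asm:compact}
All $\X(k)$ lie in a compact set $\W$, and $\U$ is convex with nonempty interior. The maps $f_k=f(\cdot,\cdot,k)$ are $C^1$ and form a bounded sequence in $C^3(\Omega)$, where $\Omega$ is a closed ball containing $\W\times\U$ in its interior.
\end{assumption}

This implies Assumptions \ref{asm:lip} and \ref{asm:smooth}. It also gives a scalar test for regularity.

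\begin{lem}\label{lem:scalar}
Under Assumption \ref{asm:compact}, there is $\Lambda\ge1$ with the following property. Let $(x,v,t)$ be a block with $\Phi_0,\dots,\Phi_{p-1}\in\W$ and $v+gr\B\subset\U^p$. If
\begin{equation}\label{eq:scalar}
g\big(\sigma(J_i(x,v,t))-\Lambda(1+g)r\big)\ge\Lambda
\end{equation}
for some $1\le i\le p$, then the block is $(r,\kappa,g)$-regular for every $\kappa>0$. In particular, if $\sigma(J_i)\ge s$ and $v+s\B\subset\U^p$ with $0<s\le1$, one can take $g=2\Lambda/s$ and $r=s^2/(8\Lambda^2)$, and then $gr\le s$.
\end{lem}
\begin{proof}
There is a uniform $s_0>0$ such that all blocks with $\|x'-x\|+\|v'-v\|\le s_0$ evolve in the interior of $\Omega$. On this set, $\|A_i\|$, $\|J_i\|/s_0$, and the Lipschitz constant of $J_i$ have a uniform bound $\Lambda\ge1$. Condition \eqref{eq:scalar} then forces $(1+g)r\le s_0$. It follows that $g\sigma(J_i)\ge\Lambda$ on $(x+r\B)\times(v+gr\B)$, and hence $A_iA_i^\top\preceq g^2J_iJ_i^\top$ there.

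Let $P$ be the state Jacobian of the last $p-i$ steps. Then $A_p=PA_i$, and $PJ_i$ consists of columns of $J_p$. This gives \eqref{eq:lmi}. For the last claim, note that $gr=s/(4\Lambda)$ and $\Lambda(1+g)r\le2\Lambda gr=s/2$.
\end{proof}

The generic condition allows the linearization to be uncontrollable along an entire trajectory. It asks only that, somewhere in each block, the minors of $J_{i+1}$ or their derivatives in the latest input are nonzero. To state it uniformly, let $F=(F_0,\dots,F_{p-1})\in C^2(\Omega)^p$ and take arbitrary points $\zeta_i=(x_i,v_i)\in\W\times\U$. Define $J_{i+1}$ by \eqref{eq:J}, using the derivatives of $F_i$ at $\zeta_i$. Put $\mu_i=\mu(J_{i+1})$, and let $\partial\mu_i$ be its derivative in $v_i$, with $x_i$ and $J_i$ fixed. Set
\begin{multline}\label{eq:psi}
\psi(F)=\min_{\zeta\in(\W\times\U)^p}\Big\{\sum_{i=0}^{p-2}\|x_{i+1}-F_i(\zeta_i)\|\\
+\sum_{i=0}^{p-1}\big(\|\mu_i\|+\|\partial\mu_i\|\big)\Big\}.
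\end{multline}
We call the system \emph{nondegenerate} if
\[
\psi_0:=\inf_{t\in p\N}\psi(f_t,\dots,f_{t+p-1})>0.
\]

\begin{thm}\label{thm:order}
Suppose Assumption \ref{asm:compact} holds.
\begin{enumerate}
\item A nondegenerate system has order $2$. If $mp\ge3n-1$, nondegenerate systems are open and dense among bounded sequences in $C^3(\Omega)$, with the norm $\sup_k\|f_k\|_{C^3(\Omega)}$.
\item Let $f(x,u,k)=F(x,u,\theta_k)$, where $F$ is real analytic everywhere and $\theta_k\in\Theta$. Let $\W$, $\U$, and $\Theta$ be compact and semialgebraic. Suppose the nominal $p$-step reachable set has nonempty interior for every initial state in $\W$ and every parameter sequence in $\Theta^p$. Then the system has some finite order.
\item Suppose there are $\rho\in(0,1)$, uniformly bounded and uniformly positive definite matrices $M(x,k)$, and bounded gains $G(x,u,k)$ such that $H=\partial_xf+\partial_uf\,G$ satisfies $H^\top M(f(x,u,k),k+1)H\preceq\rho^2M(x,k)$ on $\Omega$. Then, for large enough $p$, the system has order $1$.
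\end{enumerate}
In each case, the constants $\nu,c,\alpha_0$ do not depend on the sets $\X(k)\subset\W$.
\end{thm}
\begin{proof}
Fix a ball $u^\circ+2a_0\B\subset\U$ with $a_0>0$. For small $\alpha$, put $\varepsilon=\alpha/\operatorname{diam}\U$, $a=\varepsilon a_0\le\alpha$, and
\[
\mathcal D(u)=(1-\varepsilon)u+\varepsilon u^\circ+a\B.
\]
By convexity, each $v\in\mathcal D(u)$ satisfies $\|v-u\|\le\alpha$ and $v+a\B\subset\U$.

1) At step $i$, the state $\Phi_i$ and the matrix $J_i$ are already fixed. Choose $v_i$ to maximize $\|\mu_i\|$ over $\mathcal D(u_i)$. This rule is causal. Suppose the resulting states lie in $\W$. By \eqref{eq:psi}, some $i$ satisfies $\|\mu_i\|+\|\partial\mu_i\|\ge\psi_0/p$ at the chosen inputs. Let $\mu^*$ be the maximum attained at that step.

The second derivative of $\mu_i$ in $v_i$ has a uniform bound $C$. A central difference shows that $\|\partial\mu_i\|\le\mu^*/a+Ca$ at the center of $\mathcal D(u_i)$. Passing from the center to $v_i$ gives
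\[
\psi_0/p\le\mu^*(1+1/a)+2Ca.
\]
For small $\alpha$, this yields $\mu^*\ge a\psi_0/(4p)$. By \eqref{eq:minors}, $\sigma(J_{i+1})\ge s:=c_1\alpha$ for a uniform $c_1>0$, which we decrease so that $s\le a$. Lemma \ref{lem:scalar} now gives order $2$. Openness and density are proved in Appendix \ref{app:generic}.

2) Let $y\in\W\times\Theta^p$ collect the initial state and the parameters of a block. For $\varepsilon\in(0,1]$, define
\begin{align*}
V_p&=\min\{\sigma(J_p),\ \operatorname{dist}(v,\R^{mp}\setminus\U^p)\},\\
V_i&=\min_{u\in\U}\max_{u'\in\U}V_{i+1}\big|_{v_i=(1-\varepsilon)u+\varepsilon u'}.
\end{align*}
Each $V_i$ is a continuous function of $(y,v_0,\dots,v_{i-1},\varepsilon)$. Let $D=\det(J_pJ_p^\top)$, which is analytic. We claim that $V_i>0$ whenever $v_0,\dots,v_{i-1}\in\operatorname{int}\U$ and $D$ is not identically zero in the remaining inputs.

This is clear for $i=p$. For $i<p$, fix values of the later inputs for which $D$ is not identically zero in $v_i$. Then $D\ne0$ for a dense set of $v_i$. For each $u$, this set meets the open subset $(1-\varepsilon)u+\varepsilon\operatorname{int}\U$ of $\operatorname{int}\U$. By backward induction, the inner maximum is positive for every $u$. Compactness of $\U$ proves the claim.

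By accessibility and Sard's theorem, $D$ is not identically zero in $v$ for any $y$. Hence $V(\varepsilon):=\min_yV_0>0$. The fact quoted in Section \ref{sec:background} gives $V(\varepsilon)\ge s:=c_1\alpha^q$ for small $\alpha$, where we may take $c_1\le1\le q$. Choosing a maximizing $u'$ at each step is a causal rule that ensures $V_p\ge s$. Lemma \ref{lem:scalar} gives order $2q$.

3) Take any $v_i\in\mathcal D(u_i)$. Along a block in $\Omega$, apply the gains $G$ to the linearized system. For large $p$, this produces a matrix $Z$ with $\|A_p+J_pZ\|\le\frac13$ and $\|Z\|\le g_0$, where $g_0$ is uniform. Thus $\|A_p^\top\lambda\|\le\frac13\|\lambda\|+g_0\|J_p^\top\lambda\|$ for all $\lambda$. Squaring gives \eqref{eq:lmi} with $\kappa=\frac12$ and $g=\sqrt2g_0$. Take $r=c\alpha$, with $c$ so small that $gr\le a$ and the perturbed blocks stay in $\Omega$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:order} replace margins of order $dL^N$ by margins of order $\sqrt d$ for generic time-varying systems. With a contraction metric, they recover the known linear order \cite{Kohler2021}, though we do not claim better constants in that case.

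\begin{remark}\label{rem:nometric}
Contraction metrics are not generic. Let $\W=\U=[-1,1]$, and let every $f_k$ be uniformly $C^2$-close to $2x+u^2$. Then $\partial_uf_k(x,\cdot)$ has a zero $u_k(x)$ near $0$ that is continuous in $x$. The image of $\W$ under $x\mapsto f_k(x,u_k(x))$ contains $\W$. Hence there are arbitrarily long trajectories in $\W$ with $\partial_uf=0$ and $\partial_xf>3/2$. No metric as in Theorem \ref{thm:order}.3 exists on this open set of systems, while Theorem \ref{thm:order}.1 covers an open and dense part of it.
\end{remark}

\section{Extensions and Implementation}\label{sec:extensions}

\subsection{Periodic Systems Without a Barrier}

Since long horizons no longer reduce the tolerated disturbance, a backup plan can be continued until it nearly repeats itself. Suppose $f$ and $\X$ are periodic in $k$, with a period $P$ that is a multiple of $p$. This includes time-invariant problems. Replace \eqref{eq:terminal} by the following \emph{loop condition}: $T\in P\N$, and there is a second tube on $[T,T']$, with $T'\in P\N$ and $T'\le T+N$, whose first ball contains the last balls of both tubes.

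\begin{thm}\label{thm:loop}
Suppose $f$ and $\X$ are periodic as above and Assumption \ref{asm:lip} holds. With the loop condition, statements 1) and 2) of Theorem \ref{thm:main} hold without Assumption \ref{asm:barrier}. Suppose further that Assumption \ref{asm:smooth} holds, the system has order $\nu$, $d\le d_0$, $\Delta:=\operatorname{diam}\X(0)<\infty$, and
\[
N\ge P+P\Big(1+\frac{2\Delta}{S_pd}\Big)^n.
\]
Then the filter admits the first input of every causal controller that keeps the state in $\X(\cdot)$ forever against all disturbances of size at most $Kd^{1/\nu}$.
\end{thm}
\begin{proof}
If $T>k+1$, update the first tube as in Theorem \ref{thm:main} and keep the second. If $T=k+1$, then $x_{k+1}$ lies in the first ball of the second tube. Apply Proposition \ref{prop:recenter} to that tube to obtain the new first tube. The old second tube, shifted by $T'-T$, serves as the new second tube. This proves feasibility and safety.

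For the last claim, continue the trajectory in the proof of Theorem \ref{thm:main} forever. By comparing volumes, $\X(0)$ contains at most $(1+8\Delta/\varrho)^n$ points at mutual distances above $\varrho/4$. Since $\varrho=4S_pd$, the interval $(k,k+N]$ contains more multiples of $P$ than this. Two of them, $T<T'$, thus satisfy $\|\hat x_T-\hat x_{T'}\|\le\varrho/4$.

Use the trajectory on $[k,T]$ as the first tube. Its last radius is at most $\varrho$. Use the trajectory on $[T,T']$ as the second tube, with initial radius $\varrho$ and all blocks active. It is a tube by \eqref{eq:slack}--\eqref{eq:inside}. Its last radius is at most $3\varrho/4$ by \eqref{eq:boundary}. Both last balls therefore lie in $\hat x_T+\varrho\B$.
\end{proof}

\subsection{Finitely Many Constraints and Event-Triggering}

Condition \eqref{eq:lmi} must hold on a neighborhood. In cases 1) and 2) of Theorem \ref{thm:order}, it can be replaced by \eqref{eq:scalar}, which is evaluated only on the nominal trajectory. Indeed, the blocks constructed in those cases satisfy \eqref{eq:scalar}. Proposition \ref{prop:recenter} preserves it, because $\sigma(J_i)$ decreases by at most $\Lambda(1+g_t)e_t$ while the radius decreases by $e_t$. Theorems \ref{thm:main} and \ref{thm:loop} thus remain valid.

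If $\U$ is a polytope and $\X(k)$ and $\C(k)$ are closed sets given by signed distance functions, the resulting problem has $O(N)$ variables and constraints. Like the problem in \cite{ShawCortez2023}, it is nonconvex in general. It also involves discrete choices, such as $T$. Our results concern its feasible set, not the ability of a local solver to explore that set.

The event-triggering of \cite{ShawCortez2023} carries over. If a roll-out of $u_{nom}$ forms a feasible tube, the nominal input is admitted and no optimization is needed.

\section{Examples}\label{sec:examples}

The following examples are worked analytically.

\subsection{Two-Tank Example}

The two-tank model of \cite{ShawCortez2023} has $\X=[0.2,1]^2$, $\U=[0,1]^2$, $L=1.205$, and
\[
\partial_uf=0.08\begin{bmatrix}1-u_2&-u_1\\u_2&u_1\end{bmatrix}.
\]
Take $d=0.00145$, the larger bound used there. The open-loop radius $S_Nd$ exceeds $0.4$ at $N=22$, and the tightened constraint set is then empty.

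For our filter, take $p=1$, $\kappa_t=0.1$, and $g_t=55$. Then $r_j\le d/0.9<0.0017$ and $g_tr_t<0.1$. Dividing the determinant by the Frobenius norm gives $\sigma(\partial_uf)\ge0.08u_1/\sqrt{1+2u_1^2}$. This exceeds $0.022$ for $u_1\ge0.3$. Since $55\cdot0.022>L$, condition \eqref{eq:lmi} holds there. Hence every nominal trajectory with inputs in $[0.4,0.9]\times[0.1,0.9]$ that stays $0.0017$ inside $\X$ forms a tube, whatever its length.

\subsection{Unicycle Example}

Let $x=(y_1,y_2,\phi)$, $\U=[-1,1]^2$, and
\[
f(x,u)=x+\Delta t\,(u_1\cos\phi,\ u_1\sin\phi,\ u_2).
\]
At rest, the lateral mode of the linearization is uncontrollable with eigenvalue $1$, so no contraction metric exists. Take $p=2$. The minor of $J_2$ formed by the first turn rate and both inputs of the second step equals $\pm\Delta t^4$ times the second speed. Its derivative in that speed never vanishes, so the system is nondegenerate. Theorem \ref{thm:main} applies with $\nu=2$ to any constraints in a compact set, including moving obstacles, and any terminal sets satisfying Assumption \ref{asm:barrier}.

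\subsection{An Example Showing That the Exponent Is Sharp}

A \emph{convex certificate} of length $N$ consists of an initial state $x_0$, a causal controller, and convex sets $\mathcal T_j\subset\X(j)$ such that $x_j\in\mathcal T_j$ for $0\le j\le N$ under all disturbances of size at most $d$. This covers tubes of balls, ellipsoids, or polytopes with any feedback law. By the nesting in Proposition \ref{prop:recenter}, it also covers our tubes.

\begin{thm}\label{thm:lower}
For each integer $\nu\ge1$, there are an analytic time-invariant system and sets $\X_R$, $0<R\le0.1$, such that:
\begin{enumerate}
\item The system has order $\nu$ on $\X_R$, with constants independent of $R$. For $\nu=2$, it is nondegenerate for every $p\ge2$.
\item Every state in $\X_R$ can be kept there forever against disturbances of size at most $R$.
\item A convex certificate of length $N\ge1$ exists only if
\begin{equation}\label{eq:lower}
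d\le3R^\nu+\frac{3}{2^N-1}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Let $x=(z,\xi)\in\mathbb C\times\R$, $\U=[\frac12,2]\times[-1,1]$, and
\begin{equation}\label{eq:example}
f(x,u)=\big(u_1z^2e^{\mathrm i\gamma(\xi,u_2)},\ u_2\big).
\end{equation}
Here $\gamma=\xi u_2$ if $\nu=2$, and $\gamma=\xi^\nu$ otherwise. Let $\X_R=\{0.8\le|z|\le1.2,\ |\xi|\le R\}$. Statement 1) is checked in Appendix \ref{app:example}. The input $u=(|z|^{-2},0)$ gives $f(x,u)+R\B\subset\X_R$, which proves 2).

Now take a convex certificate. The set $\mathcal T_1$ contains a ball of radius $d$, so $d\le R$. The projection of $\mathcal T_j$ to the $z$-plane is convex and misses the open disc of radius $0.8$. It therefore lies in a half-plane $\operatorname{Re}(ze^{-\mathrm i\phi_j})\ge0.8$. On $\mathcal T_j$, the principal argument of $ze^{-\mathrm i\phi_j}$ thus has absolute value at most $\arccos(2/3)<0.85$.

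Consider two runs. In one, each disturbance rotates the nominal successor in the $z$-plane by the angle $d/3$. In the other, it rotates by $-d/3$. These disturbances are admissible because $|u_1z^2|<3$. Let $e_j$ be the first run's principal argument minus the second's. Then $e_0=0$ and $|e_j|<1.7$. Both runs satisfy $|\xi_j|\le R$ and $|u_{2,j}|=|\xi_{j+1}|\le R$ for $j<N$, so $|\gamma|\le R^\nu$. Hence
\[
e_{j+1}\equiv2e_j+2d/3+\beta_j\pmod{2\pi},\qquad|\beta_j|\le2R^\nu.
\]
The two sides differ by less than $5.1+0.1+0.2<2\pi$, so they are equal. It follows that $(2^N-1)(2d/3-2R^\nu)\le e_N<1.7$, which implies \eqref{eq:lower}.
\end{proof}

To compare with Theorem \ref{thm:main}, take $\C(k)=\emptyset$ for $k<N$ and $\C(k)=\X_R$ afterwards. Assumption \ref{asm:barrier} holds for $d\le R$, and every state of $\X_R$ has an $R$-safe input at time $0$. A filter based on convex certificates can admit such an input for all $N$ only if $R\ge(d/3)^{1/\nu}$. The exponent in Theorem \ref{thm:main}.3 is therefore optimal over systems of order $\nu$, and the square root is optimal over nondegenerate systems.

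With $\gamma=0$, the same proof gives $d\le3/(2^N-1)$. Lipschitz continuity alone thus cannot remove the exponential trade-off of \cite{ShawCortez2023} for filters of this kind.

\section{Conclusion}

We gave a robust predictive safety filter that keeps the guarantees of \cite{ShawCortez2023} and needs only a 1-step barrier. For systems of finite order and small disturbances, its conservatism against all causal controllers is bounded independently of the horizon, with a worst-case optimal exponent for each integer order. With bounded constraints and a convex input set with interior, this covers generic smooth time-varying systems and analytic systems accessible in a fixed number of steps.

The constants may be large, and in the generic and analytic cases they come from compactness arguments. Genericity is proved among time-varying systems. Whether order $2$ is also generic among time-invariant systems is left open.

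\section{Appendix}

\subsection{Genericity of nondegenerate systems}\label{app:generic}

The function $\psi$ is Lipschitz on bounded subsets of $C^2(\Omega)^p$, so nondegeneracy is an open condition. For density, let $mp\ge3n-1$. Let $\mathcal Q$ be the space of $p$-tuples of polynomial maps $\R^{n+m}\to\R^n$ of degree at most $2$.

\emph{Step 1: codimension.} Treat the first and second derivatives of each $F_i$ at $\zeta_i$ as free variables. The equations $\mu_i=0$ and $\partial\mu_i=0$, for $0\le i<p$, define an algebraic set $\Sigma$ in these variables. We claim that
\begin{equation}\label{eq:codim}
\operatorname{codim}\Sigma\ge2(mp-n+1).
\end{equation}

Split $\Sigma$ into finitely many semialgebraic pieces according to the ranks $\rho_i=\operatorname{rank}J_i$. Here $\rho_0=0$ and $\rho_i\le n-1$. On a nonempty piece, $\ell_i:=\rho_i+m-\rho_{i+1}\ge0$. Fix the variables of the steps before $i$, and let the columns of $E$ be a basis for the range of $J_i$. Put
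\[
Y=[\,\partial_xF_i\,E,\ \ \partial_uF_i\,]\in\R^{n\times(\rho_i+m)}.
\]
Then $J_{i+1}$ is $Y$ times a fixed matrix of full row rank. Hence $Y$ has rank $\rho_{i+1}$ and a kernel of dimension $\ell_i$, and $\mu(Y)$ is a fixed linear function of $\mu_i$.

The first derivatives of $F_i$ map linearly onto all matrices $Y$. The rank condition therefore has codimension $(n-\rho_{i+1})\ell_i$. This is at least $2\ell_i$ unless $\rho_{i+1}=n-1$.

In that case, let $\lambda$ span the left kernel of $Y$, and let $\dot Y$ be the derivative of $Y$ in the first input coordinate. Choose bases in which $Y$ is $I_{n-1}$ padded with zeros. In these bases, one sees that the derivative of $\mu(Y)$ along $\dot Y$ vanishes exactly when $\lambda^\top\dot Y=0$ on $\ker Y$. The second derivatives of $F_i$ map linearly onto all matrices $\dot Y$. Thus $\partial\mu_i=0$ imposes at least $\ell_i$ further independent conditions.

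In both cases, step $i$ contributes codimension at least $2\ell_i$, for every value of the earlier variables. These bounds add, by the fiber dimension formula for semialgebraic sets. Since $\sum_i\ell_i=mp-\rho_p\ge mp-n+1$, we obtain \eqref{eq:codim}.

\emph{Step 2: one block.} Suppose $F\in C^2(\Omega)^p$ has Lipschitz second derivatives. We show that $\psi(F+Q)>0$ for almost every $Q\in\mathcal Q$.

Suppose $\psi(F+Q)=0$, with the minimum attained at $\zeta$. Let $\eta_i$ collect the value and the first two derivatives of $F_i+Q_i$ at $\zeta_i$. The tuple $\eta$ ranges in a space of dimension $\dim\mathcal Q$. Its derivative entries lie in $\Sigma$. Its value entries satisfy the $n(p-1)$ equations $(F_i+Q_i)(\zeta_i)=x_{i+1}$. So $(\zeta,\eta)$ lies in a fixed semialgebraic set, with $\zeta\in\Omega^p$, of dimension at most
\begin{multline*}
(n+m)p+\dim\mathcal Q-n(p-1)-2(mp-n+1)\\
=\dim\mathcal Q+3n-2-mp<\dim\mathcal Q.
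\end{multline*}
By Taylor's formula,
\[
Q_i(y)=\sum_{|\beta|\le2}\big(\eta_{i,\beta}-\partial^\beta F_i(\zeta_i)\big)\frac{(y-\zeta_i)^\beta}{\beta!}.
\]
Thus $Q$ is a locally Lipschitz function of $(\zeta,\eta)$. Such maps do not increase Hausdorff dimension, so these $Q$ form a null set.

\emph{Step 3: uniformity in time.} Let $(f_k)$ be bounded in $C^3(\Omega)$, and let $\delta>0$. By the Arzel\`a--Ascoli theorem, the tuples $(f_t,\dots,f_{t+p-1})$ have compact closure $\mathcal K$ in $C^2(\Omega)^p$. All elements of $\mathcal K$ have Lipschitz second derivatives. The function
\[
F\mapsto\max\{\psi(F+Q):Q\in\mathcal Q,\ \|Q_i\|_{C^3(\Omega)}\le\delta\ \forall i\}
\]
is continuous, and it is positive on $\mathcal K$ by Step 2. It therefore has a positive minimum on $\mathcal K$. Adding a maximizing $Q$ on each block gives a nondegenerate system within distance $\delta$ of $(f_k)$. \qed

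\subsection{Order check for the system \eqref{eq:example}}\label{app:example}

Take $\W=\X_{0.1}$, so that all constants are independent of $R$. Let the first two inputs of a block be $(a_1,b_1)$ and $(a_2,b_2)$. The state after two steps satisfies $\xi_2=b_2$ and
\begin{align*}
\log|z_2|&=4\log|z|+2\log a_1+\log a_2,\\
\arg z_2&=4\arg z+2\gamma(\xi,b_1)+\gamma(b_1,b_2).
\end{align*}
The minor of $J_2$ in the variables $(a_2,b_1,b_2)$ is therefore
\[
\pm\frac{|z_2|^2}{a_2}\,\frac{\partial\arg z_2}{\partial b_1}.
\]
The first factor is bounded away from zero near $\W\times\U^2$ and does not depend on $b_2$.

For $\nu=2$, the second factor is $2\xi+b_2$. The derivative of the minor in $b_2$ thus never vanishes. By compactness, the system is nondegenerate for every $p\ge2$, and Theorem \ref{thm:order}.1 gives order $2$.

For $\nu\ne2$, take $p=2$. The second factor is $\nu b_1^{\nu-1}$. Choose both inputs in the balls $\mathcal D(\cdot)$ from the proof of Theorem \ref{thm:order}, with $|b_1|\ge a$. This is possible because those balls have radius $a$, which is proportional to $\alpha$. For states near $\W$ and inputs within $a/2$ of the chosen ones, \eqref{eq:minors} gives $\sigma(J_2)\ge c_1\alpha^{\nu-1}$. Hence \eqref{eq:lmi} holds there with $g=C\alpha^{1-\nu}$, for a uniform $C$. Take $r=c\alpha^\nu$ with $c$ small enough that $x+r\B$ stays near $\W$ and $gr\le a/2$. This proves order $\nu$. \qed

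\end{document}
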